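# Linear Scalarization in Implicit Multifunction Theorems: The Critical Modulus of Continuity in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a non-Lipschitz mapping between Hilbert spaces, depending on a parameter $p$, and let $C$ be closed and convex. We ask when the solvability of $g(x,p)\in C$ can be read off from the scalar functions $\langle y^*,g\rangle$. We prove that it can if the modulus of continuity $\omega$ of $g$ in $x$ satisfies $\int_0^1 r\,\omega(r)^{-4}dr=\infty$, in particular if $g$ is Hölder of order $1/2$. Under this condition we obtain a fuzzy scalarization formula for the Fréchet coderivative, an implicit multifunction theorem with a metric estimate, and a scalar criterion for open covering with the exact rate. For every concave modulus that violates the condition, all three results fail for a mapping from a ball of $\ell_2$ to $R^2$. For every Hölder exponent below $1/2$, they fail for a mapping from a ball of $R^3$ to $R^2$. The main tool is a variational principle proved by minimizing over random points and filtrations.

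**Key Words.** Implicit multifunction, coderivative, scalarization, open covering, metric regularity, Hölder mapping, variational principle, martingale.

**AMS subject classification:** 49J52, 49J53, 26B10.

## 1 Introduction

This paper concerns the implicit multifunction

$$G(p):=\{x: g(x,p)\in C\}, \tag{1}$$

where $g:X\times P\to Y$, $X$ and $Y$ are Hilbert spaces, $P$ is a metric space and $C\subset Y$ is closed and convex. Systems of equations and inequalities are special cases.

Ledyaev and Zhu [10] obtain solvability and a metric estimate for such problems from a lower bound on the coderivative. Their theorem needs no more than continuity in $x$. In [10, Remark 3.11] they compare it with an earlier condition of Dien and Yen [5], which is written in terms of support functions and assumes Lipschitz dependence on $x$. For (1), support functions amount to the linear scalarizations $\langle y^*,g\rangle$, that is, to the Lagrangians of the system. The comparison suggests a question: does a condition on the Lagrangians still suffice when the Lipschitz assumption is dropped? In its simplest form the question involves no derivatives.

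*If all the functions $\langle y^*,g\rangle$ with $\|y^*\|=1$ are open at a common linear rate, must $g$ be open?*

The answer depends on the modulus of continuity $\omega$ of $g$, which we take to be concave. It is affirmative, with the same rate, if

$$\int_0^1\frac{r\,dr}{\omega(r)^4}=\infty. \tag{2}$$

Under (2) we also show that every Fréchet coderivative of $g$ is a limit of subgradients of scalarizations, and we prove an implicit multifunction theorem whose infinitesimal condition involves only these subgradients. Whenever (2) fails, there is a counterexample with $X=\ell_2$ and $Y=R^2$. For every Hölder exponent below $1/2$, there is one with $X=R^3$ and $Y=R^2$. Thus the critical exponent is $1/2$, even in finite dimensions, and the endpoint belongs to the positive side. For the moduli $\sqrt r\,(\log 1/r)^\beta$, the dividing value in the class of Hilbert spaces is $\beta=1/4$. For finite-dimensional $X$ we leave the range $1/4<\beta\le1/2$ undecided.

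For locally Lipschitz mappings, scalarization is classical. The identity

$$D^*g(x)(y^*)=\partial_F\langle y^*,g\rangle(x) \tag{3}$$

is then elementary. Its limiting versions can be found in Ioffe [6], Mordukhovich [12, Theorem 1.90] and Rockafellar and Wets [15, Proposition 9.24]. The closest predecessor of our chain rule is that of Clarke, Ledyaev, Stern and Wolenski [3, Chapter 1, Theorem 9.1], where the inner mapping is locally Lipschitz.

For continuous $g$ only the inclusion $\supset$ in (3) survives, and this is the wrong direction for our purpose. The non-Lipschitz results known to us therefore use other data. They retain the coderivative or a slope of the distance function [4, 7, 10, 12], take subgradients of the individual constraints at different points [2], or use pseudo-Jacobians, which are sets of linear operators controlling all the scalarizations at once [8, 9].

The exponent $1/2$ has a simple origin. Linearizing a smooth outer function $\varphi$ in $\varphi\circ g$ produces an error of order $\omega(r)^2$ at distance $r$. If $\omega(r)=o(\sqrt r)$, the error is negligible and the Lipschitz argument goes through. At $\omega(r)=\sqrt r$, the error changes slopes by an amount proportional to the curvature of $\varphi$, over which we have no control. We therefore linearize a small fraction of $\varphi$ at each of many scales, in such a way that the errors add like martingale differences. The functional that does this is reminiscent of the infima over martingales in Pisier's renorming theorem [14]. The variation that we apply to it is the usual one for relaxed controls [16].

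Section 2 collects notation and known tools. Section 3 contains the variational principle and the chain rule. These are applied to implicit multifunctions in Section 4 and to open covering in Section 5. The counterexamples are constructed in Section 6.

## 2 Notation and Preliminaries

Throughout, $X$ and $Y$ are real Hilbert spaces, identified with their duals. We write $B_r(x)$ for a closed ball, $\mathrm{co}\,S$ for a convex hull, $d(y,S)$ for the distance to $S$, and $s(y^*,S):=\sup_{y\in S}\langle y^*,y\rangle$ for the support function. Put $\bar R:=R\cup\{\infty\}$.

**Definition 2.1** *Let $f:X\to\bar R$ be finite at $x$. The Fréchet subdifferential $\partial_Ff(x)$ consists of all $\xi$ such that*

$$f(x')\ge f(x)+\langle\xi,x'-x\rangle-o(\|x'-x\|).$$

*For a multifunction $F$ and $y\in F(x)$, the Fréchet coderivative $D^*F(x;y)(y^*)$ consists of all $x^*$ such that $(x^*,-y^*)$ is a Fréchet subgradient at $(x,y)$ of the indicator function of the graph of $F$.*

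For a single-valued $g$, the relation $x^*\in D^*g(x)(y^*)$ thus means that

$$\langle y^*,g(x')-g(x)\rangle\ge\langle x^*,x'-x\rangle-o\big(\|x'-x\|+\|g(x')-g(x)\|\big). \tag{4}$$

For a convex function $\varphi$ on $Y$ we also use the convex set

$$\partial_\varepsilon\varphi(y):=\{y^*:\varphi(y')\ge\varphi(y)+\langle y^*,y'-y\rangle-\varepsilon\text{ for all }y'\}.$$

**Definition 2.2** *A modulus is a concave increasing bijection $\omega$ of $[0,\infty)$. A mapping $g$ has modulus $\omega$ on a set $B$ if $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$ for $x,x'\in B$. A mapping on an open set is admissible if near each point it has a modulus satisfying* (2).

Mappings that are locally Hölder of order $1/2$ are admissible. The next lemma gives a discrete form of (2).

**Lemma 2.3** *Let $\omega$ be a modulus and put $r_j:=\omega^{-1}(2^{-j})$ for $j\ge0$. Then $r_{j+1}\le r_j/2$ and*

$$\omega(t)^2\le4^{-j}(1+t^2/r_j^2)\qquad(t\ge0). \tag{5}$$

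*Moreover,* (2) *holds if and only if $\sum_j16^jr_j^2=\infty$.*

**Proof.** Concavity gives $\omega(r_j/2)\ge2^{-j-1}$ and $\omega(t)\le2^{-j}\max(1,t/r_j)$. These imply the first two assertions. The integral of $r\,\omega(r)^{-4}$ over $[r_{j+1},r_j]$ lies between $\frac38\,16^jr_j^2$ and $8\cdot16^jr_j^2$. ■

We need three known results. The first is the Borwein–Preiss principle [1], in a form that follows from [3, Chapter 1, Theorem 4.2].

**Theorem 2.4** (Smooth Variational Principle) *Let $f:X\to\bar R$ be lower semicontinuous and bounded below, let $\rho>0$, and suppose that $f(x)<\inf f+\rho^2$. Then there are $z$ and $\zeta\in\partial_Ff(z)$ with $\|z-x\|<2\rho$, $f(z)\le f(x)$ and $\|\zeta\|<2\rho$.*

The second follows from [10, Theorem 2.6], applied with slightly smaller $r$ and $\sigma$.

**Theorem 2.5** (Decrease Principle) *Let $f$ be continuous and bounded below on $B_r(x)$. If all Fréchet subgradients of $f$ at interior points of this ball have norm at least $\sigma>0$, then $\inf_{B_r(x)}f\le f(x)-\sigma r$.*

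The third is contained in [10, Theorem 3.1].

**Theorem 2.6** (Ledyaev–Zhu) *Let $P$ be a metric space, let $U\subset X\times P$ be open, and let $f:U\to[0,\infty)$ vanish at $(\bar x,\bar p)$. Suppose that $f(\bar x,\cdot)$ is upper semicontinuous at $\bar p$ and that each $f(\cdot,p)$ is lower semicontinuous. Suppose also that $\|\xi\|\ge\sigma>0$ whenever $f(x,p)>0$ and $\xi\in\partial_Ff(\cdot,p)(x)$. Put $G(p):=\{x:(x,p)\in U,\ f(x,p)=0\}$. Then there are open neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ such that*

$$W\cap G(p)\ne\emptyset,\qquad d(x,G(p))\le f(x,p)/\sigma\qquad(x\in W,\ p\in V).$$

*If $P$ is a Hilbert space, $p\in V$, $x\in W\cap G(p)$ and $p^*\in D^*G(p;x)(x^*)$, then $(-x^*,p^*)\in\lambda\,\partial_Ff(x,p)$ for some $\lambda>0$.*

## 3 A Linearized Variational Principle and a Chain Rule

Theorem 2.4 produces almost critical points of a composite function $h+\varphi\circ g$. The following theorem produces almost critical points of one of its linearizations. Both functions are understood to be $+\infty$ wherever $h$ is.

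**Theorem 3.1** (Linearized Variational Principle) *Let $B\subset X$ be closed, bounded and convex. Suppose that*

(i) *$h:X\to\bar R$ is proper, lower semicontinuous, bounded below, and equal to $+\infty$ outside $B$;*

(ii) *$g:B\to Y$ has a modulus $\omega$ satisfying* (2);

(iii) *$\varphi:Y\to R$ has a Lipschitz gradient.*

*Put $\Psi:=h+\varphi\circ g$. Then, for any $\varepsilon>0$, there are $z\in B$, $y^*\in\mathrm{co}\,\nabla\varphi(\mathrm{co}\,g(B))$ and $\xi\in\partial_F(h+\langle y^*,g\rangle)(z)$ such that*

$$\Psi(z)<\inf\Psi+\varepsilon,\qquad\|\xi\|<\varepsilon.$$

**Proof.** Let $K>0$ be a Lipschitz constant of $\nabla\varphi$, let $D$ be the diameter of $g(B)$, and let $r_j$ be as in Lemma 2.3. Choose $m$ with $K4^{-m}<\varepsilon/8$. By (2) we can choose $N\ge m$ so that

$$S:=\sum_{j=m}^N16^jr_j^2\quad\text{satisfies}\quad 14K^2/S<\varepsilon^2/16.$$

Below, all indices run from $m$ to $N$. Set

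$$w_j:=16^jr_j^2/S,\qquad A_j:=K4^j/S.$$

Note that $\sum w_j=1$.

*1. The relaxed problem.* A configuration consists of a finite probability space, algebras of events $\mathcal F_m\subset\dots\subset\mathcal F_N$, and a random point $\mathbf x$ with values in $\{h<\infty\}$. The point $\mathbf x$ need not be $\mathcal F_N$-measurable. Let $E_j$ denote conditional expectation with respect to $\mathcal F_j$, and put

$$a_j:=E_j\mathbf x,\qquad b_j:=E_jg(\mathbf x),\qquad v_j:=E\|\mathbf x-a_j\|^2.$$

The cost of the configuration is

$$J:=Eh(\mathbf x)+\sum_jw_jE\varphi(b_j)+\sum_jA_jv_j=E\Psi(\mathbf x)+\sum_jT_j,$$

where

$$T_j:=A_jv_j-w_jE[\varphi(g(\mathbf x))-\varphi(b_j)].$$

The cost is bounded below, and constant points show that its infimum is at most $\inf\Psi$. Fix a configuration whose cost is within $\tau$ of the infimum. The number $\tau\in(0,1)$ will be taken small, with $m$ and $N$ fixed.

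Since $a_j\in B$ and $g(a_j)$ is $\mathcal F_j$-measurable, the minimizing property of conditional expectation and (5) give

$$E\|g(\mathbf x)-b_j\|^2\le E\|g(\mathbf x)-g(a_j)\|^2\le4^{-j}(1+v_j/r_j^2).$$

In the Taylor expansion of $\varphi(g(\mathbf x))$ at $b_j$, the linear term has mean zero. Hence

$$w_jE[\varphi(g(\mathbf x))-\varphi(b_j)]\le\frac K2w_j4^{-j}\Big(1+\frac{v_j}{r_j^2}\Big)=\frac{A_j}2(r_j^2+v_j),$$

that is,

$$T_j\ge\frac{A_j}2(v_j-r_j^2). \tag{6}$$

Since $\sum A_jr_j^2=K\sum w_j4^{-j}\le K4^{-m}$, we obtain for small $\tau$

$$E\Psi(\mathbf x)-\inf\Psi\le\tau+K4^{-m}/2<\varepsilon/8. \tag{7}$$

*2. The gradient of the penalty.* Fix $k$, and replace $\mathcal F_j$ by the algebra of all events for every $j\ge k$. In this new configuration, $T_j$ vanishes for $j\ge k$, while $E\Psi(\mathbf x)$ and the other $T_j$ are unchanged. Therefore $\sum_{j\ge k}T_j\le\tau$. By (6),

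$$4^kv_k\le\sum_{j\ge k}4^jr_j^2+2S\tau/K.$$

Multiply by $4^k$ and sum over $k$. If $\tau\le K4^{-N-1}$, the result is

$$\sum_k16^kv_k\le\frac43S+\frac23S=2S. \tag{8}$$

Put $q:=2\sum_jA_j(\mathbf x-a_j)$. For $i\le j$, the difference $a_j-a_i$ is $\mathcal F_j$-measurable, so $E\langle\mathbf x-a_i,\mathbf x-a_j\rangle=v_j$. Also $\sum_{i<j}A_i\le A_j/3$. Using (8), we find

$$E\|q\|^2=4\sum_jA_jv_j\Big(A_j+2\sum_{i<j}A_i\Big)\le\frac{20}3\sum_jA_j^2v_j\le\frac{14K^2}S<\frac{\varepsilon^2}{16}. \tag{9}$$

*3. Linearization.* Define a random multiplier and a random function by

$$y^*:=\sum_jw_j\nabla\varphi(b_j),\qquad\Lambda(z):=h(z)+\langle y^*,g(z)\rangle+\sum_jA_j\|z-a_j\|^2.$$

At each sample point, $\Lambda$ is lower semicontinuous and bounded below. Choose a random point $\mathbf x'$ with $\Lambda(\mathbf x')\le\inf\Lambda+\tau$.

Enlarge the probability space by an independent coin. Let $\tilde{\mathbf x}$ equal $\mathbf x'$ with probability $t$, and $\mathbf x$ otherwise. Keep the algebras $\mathcal F_j$, so that none of them records the coin. Then

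$$E_jg(\tilde{\mathbf x})=b_j+tE_j[g(\mathbf x')-g(\mathbf x)],$$

and consequently

$$E\varphi(E_jg(\tilde{\mathbf x}))\le E\varphi(b_j)+tE\langle\nabla\varphi(b_j),g(\mathbf x')-g(\mathbf x)\rangle+KD^2t^2/2.$$

Moreover,

$$E\|\tilde{\mathbf x}-E_j\tilde{\mathbf x}\|^2\le E\|\tilde{\mathbf x}-a_j\|^2=(1-t)v_j+tE\|\mathbf x'-a_j\|^2.$$

The new cost is therefore at most

$$J+tE[\Lambda(\mathbf x')-\Lambda(\mathbf x)]+KD^2t^2/2.$$

It is also at least $J-\tau$. Taking $t=\sqrt\tau$ gives

$$E[\Lambda(\mathbf x)-\inf\Lambda]\le\tau+\sqrt\tau\,(1+KD^2/2)=:\rho^2/4, \tag{10}$$

where $\rho>0$ tends to zero with $\tau$.

*4. Choice of a sample point.* Apply Markov's inequality to (7), (9) and (10). Each of the inequalities

$$\Psi(\mathbf x)<\inf\Psi+\varepsilon/2,\qquad\|q\|<\varepsilon/2,\qquad\Lambda(\mathbf x)<\inf\Lambda+\rho^2$$

fails with probability at most $1/4$. Fix a sample point at which all three hold. Theorem 2.4 gives $z$ and $\zeta\in\partial_F\Lambda(z)$ with $\|z-\mathbf x\|<2\rho$, $\Lambda(z)\le\Lambda(\mathbf x)$ and $\|\zeta\|<2\rho$. Then

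$$\xi:=\zeta-2\sum_jA_j(z-a_j)\in\partial_F(h+\langle y^*,g\rangle)(z),\qquad\|\xi\|\le2\rho+\frac\varepsilon2+4\rho\sum_jA_j.$$

On $\{h<\infty\}$ we have

$$\Psi-\Lambda=\varphi\circ g-\langle y^*,g\rangle-\sum_jA_j\|\cdot-a_j\|^2.$$

The right side has a modulus of continuity on $B$ that is independent of $\tau$ and of the sample point, because $y^*$ and the $a_j$ lie in fixed bounded sets. For small $\tau$ it follows that $\Psi(z)<\inf\Psi+\varepsilon$ and $\|\xi\|<\varepsilon$. ■

Since $K$ is arbitrary in Theorem 3.1, we can pass to nonsmooth outer functions.

**Theorem 3.2** (Chain Rule) *Let $U\subset X$ be open, let $g:U\to Y$ be admissible, and let $\varphi:Y\to R$ be convex and Lipschitz. Suppose that $\xi\in\partial_F(\varphi\circ g)(\bar x)$. Then, for any $\varepsilon>0$, there are*

$$x\in B_\varepsilon(\bar x)\cap U,\qquad y^*\in\partial_\varepsilon\varphi(g(\bar x)),\qquad x^*\in\partial_F\langle y^*,g\rangle(x)$$

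*with $\|x^*-\xi\|<\varepsilon$.*

**Proof.** It suffices to obtain the last estimate with $5\varepsilon$ in place of $\varepsilon$. Let $L$ be a Lipschitz constant of $\varphi$ and put $\bar y:=g(\bar x)$. Choose $\rho\in(0,\varepsilon)$ so that $g$ has a modulus $\omega$ satisfying (2) on $B:=B_\rho(\bar x)\subset U$, with $2L\omega(\rho)<\varepsilon/2$, and so that

$$\varphi(g(x))\ge\varphi(\bar y)+\langle\xi,x-\bar x\rangle-\varepsilon\|x-\bar x\|\qquad(x\in B).$$

Take $K$ with $L^2/K<\min(\varepsilon\rho,\varepsilon/4)$, and consider the Moreau envelope [13]

$$\varphi_K(y):=\min_{y'}\{\varphi(y')+K\|y-y'\|^2/2\}.$$

Its gradient is Lipschitz, and $\varphi-L^2/(2K)\le\varphi_K\le\varphi$. The vector $\nabla\varphi_K(y)$ is a subgradient of $\varphi$ at a point $y'$ with $\|y'-y\|\le L/K$. Any subgradient at $y'$ belongs to $\partial_{2L\|y'-\bar y\|}\varphi(\bar y)$. Since $\mathrm{co}\,g(B)\subset B_{\omega(\rho)}(\bar y)$, we obtain

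$$\mathrm{co}\,\nabla\varphi_K(\mathrm{co}\,g(B))\subset\partial_\varepsilon\varphi(\bar y).$$

Define $h(x):=-\langle\xi,x-\bar x\rangle+2\varepsilon\|x-\bar x\|^2/\rho$ on $B$, and $h:=+\infty$ elsewhere. The function $h+\varphi_K\circ g$ is at most $\varphi(\bar y)$ at $\bar x$, and at least $\varphi(\bar y)+\varepsilon\rho/2$ on the boundary of $B$. Apply Theorem 3.1 with tolerance $\min(\varepsilon,\varepsilon\rho/2)$. It gives an interior point $x$ of $B$, a multiplier $y^*\in\partial_\varepsilon\varphi(\bar y)$, and $\zeta\in\partial_F(h+\langle y^*,g\rangle)(x)$ with $\|\zeta\|<\varepsilon$. Then

$$x^*:=\zeta+\xi-4\varepsilon(x-\bar x)/\rho$$

belongs to $\partial_F\langle y^*,g\rangle(x)$, and $\|x^*-\xi\|<5\varepsilon$. ■

The first consequence replaces the identity (3).

**Corollary 3.3** (Scalarization of Coderivatives) *Let $g$ be admissible and let $x^*\in D^*g(x)(y^*)$. Then there are $x_n\to x$, $y_n^*\to y^*$ and $x_n^*\to x^*$, all in norm, with $x_n^*\in\partial_F\langle y_n^*,g\rangle(x_n)$.*

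**Proof.** Put $\varphi(y):=\langle y^*,y\rangle+\|y-g(x)\|/n$. By (4) and the continuity of $g$, we have $x^*\in\partial_F(\varphi\circ g)(x)$. Every $\varepsilon$-subgradient of $\varphi$ lies in $B_{1/n}(y^*)$. Apply Theorem 3.2 with $\varepsilon=1/n$. ■

**Example 3.4** The multiplier must be allowed to move. Define $g:R\to R^2$ by

$$g(x):=(\mathrm{sgn}(x)\sqrt{|x|},\,-|x|).$$

Its range lies on the parabola $y_2=-y_1^2$, so $0\in D^*g(0)(0,1)$. The corresponding scalarization is $-|x|$, whose only Fréchet subgradients are $\pm1$. For the multiplier $(t,1)$ with $t>0$, however, the scalarization has a critical point at $t^2/4$.

We also obtain a multiplier rule involving a single subgradient of the Lagrangian.

**Corollary 3.5** *Suppose that $\bar x$ locally minimizes $f_0$ subject to $f_i\le0$, $i=1,\dots,n$, and that $(f_0,\dots,f_n)$ is admissible. Then, for any $\varepsilon>0$, there are $\lambda_i\ge0$ with sum $1$, vanishing for inactive constraints, such that $\sum_{i=0}^n\lambda_if_i$ has a Fréchet subgradient of norm less than $\varepsilon$ at a point of $B_\varepsilon(\bar x)$.*

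**Proof.** Discard the inactive constraints and assume that $f_0(\bar x)=0$. Then $\max_if_i$ has a local minimum at $\bar x$. Apply Theorem 3.2 to $\varphi(y):=\max_iy_i$, whose $\varepsilon$-subgradients lie in the unit simplex. ■

## 4 Implicit Multifunction Theorems

Let $C\subset Y$ be nonempty, closed and convex. In [10], coderivatives are tested only at approximate projections. The corresponding multipliers for our problem are

$$\Pi_\eta(y):=\{y^*:\|y^*\|=1,\ \langle y^*,y\rangle-s(y^*,C)\ge d(y,C)-\eta\}.$$

For $y\notin C$, the set $\Pi_0(y)$ consists of the unit vector pointing from the projection of $y$ on $C$ towards $y$. If $C$ is the nonpositive orthant, all elements of $\Pi_\eta(y)$ are nonnegative.

**Lemma 4.1** *Let $U\subset X$ be open, let $g:U\to Y$ be admissible, and put $f:=d(g(\cdot),C)$. Let $f(x)>0$. Suppose that, for some $\eta,\sigma>0$,*

(i) *$\|x^*\|\ge\sigma$ whenever $x'\in B_\eta(x)\cap U$, $y^*\in\Pi_\eta(g(x))$ and $x^*\in\partial_F\langle y^*,g\rangle(x')$.*

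*Then*

(ii) *$\|\xi\|\ge\sigma$ for every $\xi\in\partial_Ff(x)$.*

**Proof.** Apply Theorem 3.2 with $\varphi=d(\cdot,C)$ and $\varepsilon<\min(\eta,f(x))$. The conjugate of $\varphi$ equals $s(\cdot,C)$ on the unit ball and $+\infty$ elsewhere. The resulting multiplier therefore satisfies $\|y^*\|\le1$ and

$$0<f(x)-\varepsilon\le\langle y^*,g(x)\rangle-s(y^*,C)\le\|y^*\|f(x).$$

It follows that $y^*/\|y^*\|\in\Pi_\eta(g(x))$ and $\|y^*\|\ge1-\varepsilon/f(x)$. By (i),

$$\|\xi\|+\varepsilon\ge\|x^*\|\ge\sigma(1-\varepsilon/f(x)).$$

Let $\varepsilon\to0$. ■

**Theorem 4.2** *Let $P$ be a metric space, let $U\subset X\times P$ be open, and let $g:U\to Y$. Define $G$ by* (1). *Suppose that*

(i) *$g(\bar x,\bar p)\in C$;*

(ii) *$g(\bar x,\cdot)$ is continuous at $\bar p$;*

(iii) *$g(\cdot,p)$ is admissible for each $p$;*

(iv) *there is $\sigma>0$ such that, for each $(x,p)\in U$ with $g(x,p)\notin C$, some $\eta>0$ satisfies*

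$$\sigma\le\inf\{\|x^*\|:x^*\in\partial_F\langle y^*,g(\cdot,p)\rangle(x'),\ x'\in B_\eta(x),\ (x',p)\in U,\ y^*\in\Pi_\eta(g(x,p))\}.$$

*Then there are open neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ with the following properties.*

(a) *$W\cap G(p)\ne\emptyset$ for all $p\in V$.*

(b) *For all $x\in W$ and $p\in V$,*

$$d(x,G(p))\le d(g(x,p),C)/\sigma.$$

(c) *Suppose in addition that $P$ is a Hilbert space and that $g$ is admissible jointly in $(x,p)$. Let $p\in V$, $x\in W\cap G(p)$ and $p^*\in D^*G(p;x)(x^*)$. Then there are $(x_n,p_n)\to(x,p)$, $(x_n^*,p_n^*)\to(x^*,p^*)$ and a bounded sequence $y_n^*$ such that*

$$(-x_n^*,p_n^*)\in\partial_F\langle y_n^*,g\rangle(x_n,p_n),\qquad s(y_n^*,C)-\langle y_n^*,g(x,p)\rangle\to0.$$

**Proof.** By Lemma 4.1, the function $f(x,p):=d(g(x,p),C)$ satisfies the hypotheses of Theorem 2.6. This gives (a) and (b). In (c), the same theorem gives $(-x^*,p^*)\in\partial_F(\varphi\circ g)(x,p)$, where $\varphi:=\lambda d(\cdot,C)$ for some $\lambda>0$. Apply Theorem 3.2 on $X\times P$ with $\varepsilon=1/n$. The multipliers satisfy $\|y_n^*\|\le\lambda$ and

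$$0\le s(y_n^*,C)-\langle y_n^*,g(x,p)\rangle\le1/n.$$

■

**Remark 4.3** The modulus in (iii) may depend on $p$ and on the point. It does not enter the estimate (b). On the other hand, our set $C$ is fixed, so we do not cover the general Lipschitz convex-valued multifunctions of [5].

## 5 Open Covering and Metric Regularity

We say that a mapping $g$ *covers at rate $\sigma>0$* on an open set $U$ if

$$\mathrm{int}\,B_{\sigma r}(g(x))\subset g(B_r(x))\qquad\text{whenever }B_r(x)\subset U.$$

The definition applies in particular to real-valued functions.

**Theorem 5.1** *Let $U\subset X$ be open, let $g:U\to Y$ be admissible, and let $\sigma>0$. The following are equivalent.*

(a) *$g$ covers at rate $\sigma$ on $U$.*

(b) *For every unit vector $y^*$, the function $\langle y^*,g\rangle$ covers at rate $\sigma$ on $U$.*

(c) *$\|x^*\|\ge\sigma$ whenever $x\in U$, $\|y^*\|=1$ and $x^*\in\partial_F\langle y^*,g\rangle(x)$.*

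*When they hold, $g$ is metrically regular: for each $\bar x\in U$ and all $(x,y)$ near $(\bar x,g(\bar x))$,*

$$d(x,g^{-1}(y))\le\|g(x)-y\|/\sigma.$$

**Proof.** A unit functional maps an open ball onto an open interval of the same radius, so (a) implies (b). Under (b), for any $\sigma'<\sigma$ and all small $r$, the function $\langle y^*,g\rangle$ decreases by $\sigma'r$ somewhere in $B_r(x)$. This implies (c).

Assume (c). Let $B_r(x)\subset U$ and $\|y-g(x)\|<\sigma r$. Suppose that $f:=\|g(\cdot)-y\|$ has no zero in $B_r(x)$. By Lemma 4.1 with $C=\{y\}$, all its subgradients there have norm at least $\sigma$. Theorem 2.5 then gives $\inf_{B_r(x)}f<0$, which is impossible. This proves (a).

The last assertion is Theorem 4.2(b) for the mapping $g(x)-y$, with $P=Y$ and $C=\{0\}$. ■

## 6 Sharpness of the Integral Condition

**Theorem 6.1** *Let $\omega$ be a modulus, and suppose that one of the following holds:*

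(i) *$X=\ell_2$ and $\int_0^1r\,\omega(r)^{-4}dr<\infty$;*

(ii) *$X=R^3$ and $\int_0^1\omega(r)^{-2}dr<\infty$, for instance $\omega(r)=r^\alpha$ with $0<\alpha<1/2$.*

*Then there are an open ball $U\subset X$ centered at $0$, constants $\sigma,\kappa>0$, and a mapping $g=(u,v):U\to R^2$ with modulus $\omega$, such that*

(a) *$g$ satisfies conditions* (b) *and* (c) *of Theorem 5.1;*

(b) *$g(0)=0$ and $v\ge-\kappa u^2$ on $U$. In particular, $g(0)$ is not an interior point of $g(U)$.*

In both cases $\sqrt r/\omega(r)$ is bounded on $(0,1]$. Indeed, the two integrals over $(0,r)$ are at least $r^2/(2\omega(r)^4)$ and $r/\omega(r)^2$, respectively. We first reduce both constructions to that of a single Lipschitz function.

### 6.1 A reduction

**Lemma 6.2** *Let $H$ be a Hilbert space, let $I:=[-1,1]$, and let $\omega$ be a modulus with $\sqrt r/\omega(r)$ bounded on $(0,1]$. Suppose that $Q:H\times I\to[0,\infty)$, $Z\subset H\times I$ and $K>0$ satisfy the following conditions.*

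(i) *$Q$ is Lipschitz, $Q(0,0)=0$ and $(0,0)\in Z$.*

(ii) *$s\mapsto Q(x,s)-Ks^2$ is concave for every $x$.*

(iii) *If $(x,s)\notin Z$, there is a unit vector $\nu$ such that $Q(x+t\nu,s)\le Q(x,s)-t$ for all small $t>0$.*

(iv) *$|s-s'|\le K\omega(\|x-x'\|)$ for all $(x,s),(x',s')\in Z$.*

*Then the conclusions of Theorem 6.1 hold with $X=H\times R\times R$.*

**Proof.** *1. The mapping.* Following McShane [11], put

$$k(x):=\inf\{s'+K\omega(\|x-x'\|):(x',s')\in Z\}.$$

Since $\omega$ is subadditive, $k$ has modulus $K\omega$. By (iv), its graph contains $Z$. In particular $k(0)=0$. Define

$$\mu(x,w):=\begin{cases}\sup_{B_w(x)}k,&w\ge0,\\ \inf_{B_{|w|}(x)}k,&w\le0.\end{cases}$$

We have

$$w'-w\ge\|x'-x\|\quad\Longrightarrow\quad\mu(x',w')\ge\mu(x,w), \tag{11}$$

because the two balls are nested if $w,w'$ have the same sign, and intersect otherwise. We also have

$$|\mu(x,w)-\mu(x',w')|\le K\omega(\|x-x'\|+|w-w'|).$$

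For equal signs, the argument of $\omega$ bounds the Hausdorff distance between the balls. For opposite signs, it bounds the distance from any point of one ball to any point of the other.

For $(x,w,z)\in X$ set

$$u:=\mu(x,w)+\mathrm{sgn}(w)\sqrt{|w|},\qquad v:=Q(x,u)-(K+1)u^2+|z|.$$

Let $U$ be an open ball about $0$, of radius at most $1/4$, on which $|u|<1$. On $U$, the mapping $g=(u,v)$ has a constant multiple of $\omega$ as a modulus. Multiplying $g$ by a positive constant affects only $\sigma$ and $\kappa$, so it suffices to verify (a) and (b) for this $g$. Conclusion (b) is immediate.

We use two properties of $u$. First, moving $w$ by $t>0$ in either direction within $U$ moves $u$ in the same direction by at least $t$. If we start at $w=0$, it moves by at least $\sqrt t$. Second, if $w\ne0$, then $u(x,w)\ne k(x)$, and hence $(x,u(x,w))\notin Z$.

*2. The scalarizations.* Let $a^2+b^2=1$, let $f:=au+bv$, and let $\xi\in\partial_Ff(x,w,z)$. If arbitrarily small displacements decrease $f$ by at least $c$ times their length, then $\|\xi\|\ge c$.

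Let $L$ be a Lipschitz constant of $s\mapsto Q(x,s)-(K+1)s^2$ on $I$, valid for all $x$. If $|a|>L|b|$, move $w$ in the direction of $-a$. This gives

$$\|\xi\|\ge|a|-L|b|, \tag{12}$$

an inequality that is trivial otherwise.

We claim that also

$$\|\xi\|\ge|b|/2. \tag{13}$$

If $b<0$, increasing $|z|$ decreases $f$ at rate $|b|$.

Suppose that $b>0$ and $w=0$. By (ii), there is a number $c$ such that a change $\Delta$ in $u$, with $x,z$ fixed, changes $f$ by at most $c\Delta-b\Delta^2$. Move $w$ by $t$ in a direction for which $c\Delta\le0$. Since $\Delta^2\ge t$, the function $f$ decreases by at least $bt$.

Finally, suppose that $b>0$ and $w\ne0$. Put $s:=u(x,w)$, take $\nu$ from (iii), and let $x':=x+t\nu$. By (11),

$$u(x',w-t)\le s\le u(x',w+t).$$

Hence $u(x',w')=s$ for some $w'$ with $|w'-w|\le t$. The displacement to $(x',w',z)$ has length at most $\sqrt2\,t$ and decreases $f$ by at least $bt$. This proves (13).

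Together, (12) and (13) give

$$1\le|a|+|b|\le(2L+3)\|\xi\|.$$

Thus condition (c) of Theorem 5.1 holds with $\sigma:=1/(2L+3)$. Condition (b) of that theorem follows by applying Theorem 2.5 to $f$ and $-f$, and then using the intermediate value theorem. ■

### 6.2 The construction in Hilbert space

**Proof of Theorem 6.1 in case (i).** Take $H=\ell_2$, with coordinates indexed by $j\ge0$. With $r_j$ as in Lemma 2.3, put

$$\eta_j:=4^jr_j,\qquad e_j:=2^jr_j,\qquad M:=1+\sum_j\eta_j^2.$$

By that lemma, $M<\infty$. In particular $e:=(e_j)\in\ell_2$. Define

$$\Theta(q):=\sum_jr_j\int_0^{q_j}\arctan(t/\eta_j)\,dt,\qquad\Phi(y):=\max_{\|q\|\le1}\{\langle q,y\rangle-\Theta(q)\}.$$

The function $\Theta$ is nonnegative, convex and differentiable on $\ell_2$, with

$$\nabla\Theta(q)=(r_j\arctan(q_j/\eta_j))_j.$$

The maximum is attained by weak compactness. The function $\Phi$ is nonnegative and $1$-Lipschitz, and $\Phi(0)=0$. We verify the hypotheses of Lemma 6.2 for

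$$Q(x,s):=\Phi(x-se),\qquad Z:=\{(x,s)\in H\times I:|x_j-se_j|\le2r_j\text{ for all }j\},$$

with $K:=\max(M/2,10)$. Condition (i) is clear.

For (ii), let $q,q'$ lie in the unit ball, and put $\Delta:=q'-q$ and $q(t):=q+t\Delta$ for $t\in[0,1]$. Since $r_j\eta_j=e_j^2$, the Cauchy–Schwarz inequality gives

$$\frac{d^2}{dt^2}\Theta(q(t))=\sum_j\frac{e_j^2\Delta_j^2}{\eta_j^2+q_j(t)^2}\ge\frac{\langle e,\Delta\rangle^2}{\sum_j(\eta_j^2+q_j(t)^2)}\ge\frac{\langle e,\Delta\rangle^2}M.$$

Termwise differentiation is justified by $e_j^2/\eta_j^2=4^{-j}$. If $q$ attains the maximum defining $\Phi(y)$, it follows that

$$\langle q',y\rangle-\Theta(q')\le\Phi(y)-\langle e,q'-q\rangle^2/(2M).$$

Add $t\langle q',e\rangle$ and maximize over $q'$. For all real $t$ we obtain

$$\Phi(y+te)\le\Phi(y)+t\langle q,e\rangle+Mt^2/2.$$

Thus $s\mapsto Q(x,s)-Ms^2/2$ has an affine majorant touching it at each point, and is concave.

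For (iii), let $(x,s)\notin Z$, put $y:=x-se$, and let $q$ be a maximizer for $y$. The optimality condition reads

$$y-\nabla\Theta(q)=\lambda q,\qquad\lambda\ge0,\qquad\lambda(1-\|q\|)=0.$$

Some $|y_j|$ exceeds $2r_j$, so $y\ne\nabla\Theta(q)$. Hence $\lambda>0$ and $\|q\|=1$. For $0<t\le\lambda$, the same $q$ satisfies the optimality condition for $y-tq$. By concavity it is a maximizer there too. Therefore $\Phi(y-tq)=\Phi(y)-t$.

For (iv), any two points of $Z$ satisfy

$$2^jr_j|s-s'|\le\|x-x'\|+4r_j\qquad(j\ge0).$$

If $r_{j+1}<\|x-x'\|\le r_j$, then

$$|s-s'|\le5\cdot2^{-j}\le10\,\omega(\|x-x'\|).$$

If $x=x'$, letting $j\to\infty$ gives $s=s'$. If $\|x-x'\|>r_0$, then $|s-s'|\le2<2\omega(\|x-x'\|)$.

Lemma 6.2 now applies, and $H\times R\times R$ is isometric to $\ell_2$. ■

### 6.3 The construction in three dimensions

**Proof of Theorem 6.1 in case (ii).** Take $H=R$. Put $\delta_j:=16^{-j}$ and $\rho_j:=\omega^{-1}(\delta_j)$ for $j\ge0$. The integral of $\omega^{-2}$ over $[\rho_{j+1},\rho_j]$ is at least $\rho_j\delta_j^{-2}/2$, so $\sum\rho_j\delta_j^{-2}<\infty$. Define

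$$d_j:=\sum_{i\ge j}200^{i-j}\rho_i,\qquad c_j:=200\,d_j\delta_j^{-2}.$$

Since $200<16^2$, changing the order of summation gives $\sum c_j<\infty$. Also $d_j\ge\rho_j$ and $d_j\ge200\,d_{j+1}$.

Let $\mathcal N$ be the compact product space of integer sequences $n=(n_j)$ with $|n_j|\le16^j$. Write $[n_j]\in\{0,\dots,99\}$ for the residue of $n_j$ modulo $100$, and set

$$\pi(n):=\sum_jd_j[n_j],\qquad Q(x,s):=\min_{n\in\mathcal N}\Big\{|x-\pi(n)|+\sum_jc_j(s-n_j\delta_j)^2\Big\}.$$

Both series converge uniformly, so the minimum is attained. Put

$$Z:=\{(\pi(n),s):n\in\mathcal N,\ s\in I,\ |s-n_j\delta_j|\le\delta_j\text{ for all }j\}$$

and $K:=\max(\sum c_j,64)$. Condition (i) of Lemma 6.2 is clear. Condition (ii) holds because an infimum of concave functions is concave.

For (iii), let $n$ attain the minimum at $(x,s)$. Replacing one coordinate $n_j$ by an integer nearest to $s/\delta_j$ changes $\pi(n)$ by at most $99d_j$. Minimality therefore gives

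$$c_j(s-n_j\delta_j)^2\le c_j\delta_j^2/4+99d_j\le c_j\delta_j^2.$$

Hence $(\pi(n),s)\in Z$. If $(x,s)\notin Z$, then $x\ne\pi(n)$, and moving $x$ towards $\pi(n)$ decreases $Q$ at unit rate.

For (iv), take $(\pi(n),s)$ and $(\pi(n'),s')$ as in the definition of $Z$. If $n=n'$, then $s=s'$. Otherwise let $i$ be the first index at which the sequences differ. Then $|s-s'|\le32\delta_i$. This follows from $n_{i-1}=n'_{i-1}$ when $i>0$, and is trivial when $i=0$. Consequently $0<|n_i-n_i'|\le34$, so the residues of $n_i$ and $n_i'$ differ. It follows that

$$|\pi(n)-\pi(n')|\ge d_i-99\sum_{j>i}d_j\ge d_i/2\ge\rho_i/2.$$

By concavity, $\omega(|\pi(n)-\pi(n')|)\ge\delta_i/2\ge|s-s'|/64$. Lemma 6.2 completes the proof. ■

**Remark 6.3** The mappings of Theorem 6.1 show that the other results are sharp in the same sense as Theorem 5.1.

(a) The system $g(x)-p=0$ satisfies every hypothesis of Theorem 4.2 except admissibility. It has no solution for $p=(0,-t)$, $t>0$.

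(b) The inequality $v\ge-\kappa u^2$ gives $0\in D^*g(0)(0,1)$, whereas every subgradient of $\langle y^*,g\rangle$ has norm at least $\sigma\|y^*\|$. Thus the conclusion of Corollary 3.3 fails.

(c) The origin locally minimizes $v+u$ subject to $v-u\le0$. Every subgradient of every convex combination of these two functions has norm at least $\sigma$. Thus the conclusion of Corollary 3.5 fails.

**Remark 6.4** Theorems 5.1 and 6.1 show that the scalar criterion for open covering is valid for all mappings between Hilbert spaces with a given modulus $\omega$ if and only if (2) holds. For Euclidean spaces they determine the Hölder exponent exactly, but not the finer scale. If $\omega(r)=\sqrt r\,(\log1/r)^\beta$ near zero, the criterion is valid for $\beta\le1/4$ and fails on $R^3$ for $\beta>1/2$. We do not know whether finite-dimensional domains admit counterexamples for $1/4<\beta\le1/2$.
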